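# How Far Caterpillars Can Go: Sharp Exponents for Pessimistic Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Wang bound the size of a join by counting caterpillars. In their simulations, an overestimate of $m$ by the star bound shrinks to about $m^{3/4}$ with bi-stars and to about $m^{3/5}$ with caterpillars. We determine the worst-case exponents of this law for self-joins of an undirected graph along a Hamiltonian pattern with $k+1$ vertices, such as a cycle or a clique. Overestimates are measured against the best value that their linear program could return with any valid single-row inequalities. On all our examples, this value is the true join size up to a constant factor.

1. Their linear program has an explicit exponent for each spine length. It is never below $1/2$, even if all trees are counted.
2. The best possible use of caterpillar counts, of all lengths and to infinite precision, has an explicit exponent between $1/3$ and $1/\mathrm e$. One caterpillar moment with negative exponents attains it.
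3. For statistics of a given radius, the optimal exponent decays geometrically, and nonlinear power iteration attains it.

For five-vertex patterns, the sharp exponents are $3/4$ for bi-stars, $7/12$ for the caterpillar program, and $9/25$ for the best use of caterpillars.

## I. Introduction

A query optimizer needs to know how large a join can be before computing it. A *pessimistic estimator* answers with a guaranteed upper bound, obtained from statistics of the tables. The standard example is the triangle join
$$R(A,B)\land R(B,C)\land R(C,A).$$
If $R$ lists the ordered adjacent pairs of a graph $G$, this join has $\hom(K_3,G)$ rows. Any pattern $Q$ likewise defines a self-join with $\hom(Q,G)$ rows.

Throughout, $G$ is a nonempty finite simple graph without isolated vertices, and $d$ is its degree function. The pattern $Q$ has $k+1\ge3$ vertices and contains a Hamilton cycle. This covers all cycles and cliques, and 12 of the 29 patterns simulated in [1].

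### A. Past Works

The AGM bound [3] uses table sizes. Abo Khamis, Nakos, Olteanu, and Suciu [4] use the star counts $S_p=\sum_a d(a)^p$ as constraints in a linear program over entropies. Lin and Wang add bi-stars [2] and caterpillars [1].

All of these are *tree moments*. For a tree $T$ with real exponents $p_v\ge0$ on its vertices, put
$$M_{T,p}(G)=\sum_{\varphi\in\operatorname{Hom}(T,G)}\ \prod_{v}d(\varphi(v))^{p_v},\qquad \sigma=|E(T)|+\sum_v p_v .$$
We call $\sigma$ the *size*. When $T$ is a path with $j$ edges, this is a *caterpillar moment of spine $j$*. Spines $0,1,2,3,4$ give the stars, the bi-stars, and the moments $\mathsf V,\mathsf N,\mathsf W$ of [1]. The exponents $3/4$ and $3/5$ in [1], [2] come from regression. Those papers prove no such law and no limit on further improvement.

Comparisons between tree counts go back to Sidorenko [5], who showed that stars are the most numerous trees of a given size. Our upper bounds use the entropy method of [6], [7]. Tree counts characterize color refinement [8], [9], and path counts have a spectral description [9]. Černý [10] showed that caterpillar counts are equivalent to counts of degree-colored walks. These results say which graphs can be distinguished, whereas we need to know how different two indistinguishable graphs can be.

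The iteration in Section V is Boyd's [11]. Its convergence is not new; see [12], and see [13] for a recent algorithm for the same norms. Our contribution there is the exact exponent and its optimality among all estimators of the same radius. Layered examples of the kind we use are familiar from lower bounds for local algorithms [14].

### B. This Work's New Contribution

A *random row* is a random pair $(X,Y)\in R$. It is *symmetric* if $(Y,X)$ has the same law. Let $U_j$ be the bound obtained from the linear program with all caterpillar moments of spine at most $j$. Thus $U_0$ is the star bound. Define
$$\ln\Phi=\max_{\text{symmetric rows}}\bigl(H(X)+kH(Y|X)\bigr),\qquad m=U_0/\Phi .$$
Section II shows that $\Phi\ge\hom(Q,G)$, and that $\Phi$ is the best bound obtainable from valid linear inequalities on the entropies of a row. So $m$ is the removable part of the star bound's overestimate. The other part cannot be removed by counting trees: a triangle-free regular graph has the same tree moments as a union of cliques of the same order and degree.

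A *hard family* is a sequence of graphs with $m\to\infty$ and $\hom(Q,G)\asymp\Phi$. On such a family, $m$ is the actual overestimate up to a constant factor. Implied constants depend only on $k$, and also on $j$ in Theorem 3.

Put
$$q=\frac{k-1}2,\qquad \rho=\frac{k-1}k,\qquad \theta=\frac{k-1}{k+1},$$
$$c_j=1-\frac jk+\frac{\lfloor j^2/2\rfloor}{k(k-1)}\quad(0\le j<k),\qquad \lambda_{2r}=\theta^r,\quad \lambda_{2r+1}=\rho\,\theta^r .$$
For $k\le j\le\infty$, put $c_j=c_{k-1}$.

**Theorem 1 (the linear program).** Let $1\le j\le\infty$.

(a) Every $G$ satisfies $U_j\le\Phi m^{c_j}$.

(b) On some hard family, the program gives a bound $\gtrsim\Phi m^{c_j}$ even when it has the moments of all trees with at most $j$ edges. This persists if the Sidorenko inequalities (8) of all connected bipartite graphs containing a cycle are added.

The limiting exponent $c_{k-1}$ equals $\frac12+\frac1{2k}$ for odd $k$ and $\frac12+\frac{k-2}{2k(k-1)}$ for even $k$. So these inequalities cannot guarantee more than a square root.

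One may also use the statistics outside the program. An *estimator* is any function $U$ with $U(G)\ge\hom(Q,G)$ for all $G$.

**Theorem 2 (any use of caterpillars).** Let $1\le j\le\infty$ and $i=\min(j,k)$.

(a) Some estimator determined by the caterpillar moments of spine at most $i$ is at most $\Phi m^{\lambda_i}$ on every $G$. Once the star bound is solved, it takes $O(i|R|)$ arithmetic operations.

(b) On some hard family, every estimator determined by the caterpillar moments of spine at most $j$ is $\gtrsim\Phi m^{\lambda_i}$.

The limiting exponent $\lambda_k$ equals $\theta^{k/2}$ for even $k$ and $\theta^{k/2}\sqrt{1-k^{-2}}$ for odd $k$. Both expressions increase from $1/3$ to $1/\mathrm e$.

Finally, we allow every statistic of the same radius as a caterpillar. Let $\chi_0$ be a constant coloring of the vertices, and let $\chi_{r+1}(a)$ be the multiset of the colors $\chi_r(b)$ of the neighbors of $a$.

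- The *level-$2r$ profile* is the multiset of $\chi_{r+1}(a)$ over vertices.
- The *level-$(2r+1)$ profile* is the multiset of $(\chi_{r+1}(a),\chi_{r+1}(b))$ over rows.

Each profile determines the lower ones. Rooting a spine at its middle shows that level $j$ determines all caterpillar moments of spine at most $j$.

**Theorem 3 (any statistic of a given radius).** Let $1\le j<\infty$.

(a) Some estimator determined by the level-$j$ profile is at most $\Phi m^{\lambda_j}$ on every $G$. Once the star bound is solved, it takes $O(j|R|)$ arithmetic operations.

(b) On some hard family, every estimator determined by that profile is $\gtrsim\Phi m^{\lambda_j}$.

For five-vertex patterns, the sharp exponents are as follows.

| | bi-star | $\mathsf V$ | $\mathsf N$ | $\mathsf W$ | $j\to\infty$ |
|---|---|---|---|---|---|
| Linear program | 3/4 | 2/3 | 7/12 | 7/12 | 7/12 |
| Any use of caterpillars | 3/4 | 3/5 | 9/20 | 9/25 | 9/25 |
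| Any level-$j$ statistic | 3/4 | 3/5 | 9/20 | 9/25 | 0 |

The first row is close to the measurements in [1]. We do not claim that it explains them, since those are averages over more patterns and are relative to the true count.

Section II sets up the framework. Sections III, IV, and V prove the three theorems in order. The Appendix completes Theorem 1(a).

## II. The Information-Theoretical Framework

We repeatedly use Gibbs' inequality. For a positive function $f$ on a finite set and a random element $Z$,
$$H(Z)+\mathbb E\ln f(Z)\le\ln\sum_z f(z),\tag{1}$$
with equality when the law of $Z$ is proportional to $f$.

### A. Linear Programming

Let $T$ have color classes $T_X$ and $T_Y$. Given a random row, form the Markov field on $T$ in which every edge is a copy of that row. Apply (1), and use $H(Y|X)\le\mathbb E\ln d(X)$ and its mirror image. As in [1], this gives
$$\Bigl(|T_Y|+\sum_{v\in T_X}p_v\Bigr)H(Y|X)+I(X;Y)+\Bigl(|T_X|+\sum_{v\in T_Y}p_v\Bigr)H(X|Y)\le\ln M_{T,p}.\tag{2}$$
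The program maximizes the joint entropy of the $k+1$ variables of $Q$. Its constraints are the Shannon inequalities and the chosen row inequalities, imposed on every edge of $Q$ in both directions. The resulting bound is the exponential of the optimum.

**Lemma 4.** For any family of linear row inequalities, the optimum is the maximum of $h+kx$ over those $0\le x\le h$ for which $H(X)=H(Y)=h$ and $H(X,Y)=h+x$ satisfy the family. In particular, (2) becomes $h+\sigma x\le\ln M_{T,p}$.

*Proof.* Given a feasible solution, let $h$ and $x$ be the averages of $H(X)$ and $H(Y|X)$ over the directed edges of a Hamilton cycle. This pair satisfies the stated conditions. Along each directed Hamilton path in the cycle, the joint entropy is at most the first entropy plus the $k$ successive conditional entropies. Averaging gives $h+kx$.

Conversely, assign $h+(|V|-1)x$ to every nonempty set $V$ of variables. This satisfies the Shannon inequalities. ∎

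Since $x\le h$, the ratio $(h+\sigma x)/(\sigma+1)$ is nonincreasing in $\sigma$. Hence a caterpillar moment $M$ of spine at most $j$ and size $\sigma\le k$ gives
$$\ln U_j\le\frac{k+1}{\sigma+1}\ln M.\tag{3}$$

### B. The Floor and the Star Bound

Every random row satisfies
$$H(X,Y)+qH(Y|X)+qH(X|Y)\le\ln\Phi.\tag{4}$$
Indeed, the left side is concave in the law and invariant under swapping $X$ and $Y$. Symmetrizing the law therefore cannot decrease it.

By Lemma 4, imposing (4) gives a bound of at most $\Phi$, so $\hom(Q,G)\le\Phi$. On the other hand, the row attaining $\Phi$ satisfies every valid row inequality. No such family gives a bound below $\Phi$, and in particular $m\ge1$.

**Lemma 5.** Put $u=(\ln U_0)/(k+1)$. There is $s\in[1,k]$ with $\ln S_s=(s+1)u$.

*Proof.* The function $f(\sigma)=\ln S_\sigma$ is smooth, convex, and nondecreasing. Let $s$ minimize $f(\sigma)/(\sigma+1)$ on $[0,k]$. We may take $s\ge1$, because the uniform row gives
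$$\frac{f(1)}2=\frac{h+x}2\le\frac{h+\sigma x}{\sigma+1}\le\frac{f(\sigma)}{\sigma+1}\qquad(\sigma\le1).$$
By (3), $u\le f(s)/(s+1)$. For the reverse inequality, write the tangent to $f$ at $s$ as $h+\sigma x$. Minimality gives $x=h$ if $s<k$, and $0\le x\le h$ if $s=k$. This pair is feasible by convexity, and its value is $(k+1)f(s)/(s+1)$. ∎

Fix this $s$, and put $\tau=1-1/s$. By (1), every random vertex satisfies
$$H(X)+s\,\mathbb E\ln d(X)\le(s+1)u.\tag{5}$$

### C. Tools for the Examples

Split the edges of $G$ into *pieces*. A piece is either bipartite with maximum degrees $a$ and $b$ on its two sides, or arbitrary with maximum degree $a=b$. Its *weight* is its number of edges times $(ab)^q$.

**Lemma 6.** If $G$ has $O(1)$ pieces, each of weight $O(Z)$, then $\Phi\lesssim Z$. If $G$ has at least $N\ge D$ vertices of degree at least $D\ge1$, then $ND^k\le U_0\le S_k$.

*Proof.* Let $J$ record the piece containing $(X,Y)$, together with its direction if the piece is bipartite. Conditioning on $J$ lowers each entropy in (4) by at most $H(J)=O(1)$. Given $J$, the left side of (4) is at most the logarithm of twice the weight.

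For the second claim, $(h,x)=(\ln N,\ln D)$ is feasible for the star program. The upper bound is (3). ∎

We also use three elementary facts.

- A biregular bipartite graph exists if the two edge counts agree and neither degree exceeds the size of the opposite side.
- A $b$-regular graph exists on any even number of vertices greater than $b$.
- $\hom(Q,K_{D+1})\asymp D^{k+1}$ for $D\ge k$.

## III. Counting Trees

### A. From Interpolation to Upper Bounds

By (4), (5), and subadditivity, every random row satisfies
$$\begin{aligned}
H(X,Y)-\tfrac\rho2H(X)-\tfrac\rho2H(Y)&\le\tfrac1k\ln\Phi=(2-\rho)u-\tfrac1k\ln m,&&\text{(A)}\\
H(X,Y)-\tau H(Y)&\le(2-\tau)u,&&\text{(B)}\\
H(X,Y)-\tau H(X)&\le(2-\tau)u,&&\text{(B}'\text{)}\\
H(X,Y)-H(X)-H(Y)&\le0.&&\text{(C)}
\end{aligned}$$
A convex combination with weight $w$ on (A) has the form
$$H(X,Y)-\gamma H(X)-(1-\gamma')H(Y)\le(1+\gamma'-\gamma)u-\frac wk\ln m.\tag{6}$$
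Call it a *step* $\gamma\to\gamma'$ with *credit* $w$. Its mirror image is a step $1-\gamma'\to1-\gamma$ with the same credit. A *chain* is a sequence of steps $\gamma_0\to\dots\to\gamma_i=1-\gamma_0$. Its size is $\sigma=i+2s\gamma_0$. Chaining steps is the entropy analogue of multiplying interpolated operator norms.

Put $W_j=k(1-c_j)$.

**Lemma 7.** Suppose a chain has $1\le i\le j$ steps, size $\sigma\le k$, and total credit $W$ with
$$\frac{k+1}{\sigma+1}W\ge W_j.\tag{7}$$
Then $U_j\le\Phi m^{c_j}$.

*Proof.* Let $M=\sum d(v_0)^pd(v_i)^p$, where $p=s\gamma_0$ and the sum is over walks $v_0,\dots,v_i$. This moment has size $\sigma$. Sample a walk $X_0,\dots,X_i$ with probability proportional to its summand. Then
$$\ln M\le\sum_{l=1}^iH(X_{l-1},X_l)-\sum_{l=1}^{i-1}H(X_l)+p\,\mathbb E\ln d(X_0)+p\,\mathbb E\ln d(X_i).$$
Apply the $l$th step to the $l$th edge, and apply $\gamma_0$ times (5) at each end. All entropies cancel, leaving $\ln M\le(\sigma+1)u-\frac Wk\ln m$. By (3) and (7), $U_j\le U_0m^{-W_j/k}=\Phi m^{c_j}$. ∎

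*Proof of Theorem 1(a) when $s=k$.* We may assume $j<k$. Take $\gamma_l=(k-j+2l)/(2k)$ for $0\le l\le j$, so that $\sigma=k$. In the $l$th step, the two coefficients sum to $\rho=\tau$ and differ by $|2l-j-1|/k$. This step is obtained by putting weight $|2l-j-1|/(k-1)$ on (B) or (B′), and the rest on (A). The total credit is $j-\lfloor j^2/2\rfloor/(k-1)=W_j$. ∎

The Appendix treats $s<k$. Note that the moments used here have equal exponents at the two ends and zeros elsewhere. This is the shape chosen for the simulations in [1].

### B. From Ladders to Lower Bounds

Let $t$ be a large integer. An *$(N,D)$-ladder* has layers $L_0,\dots,L_{k+1}$ with $|L_l|=Nt^{kl}$. Consecutive layers $L_l$ and $L_{l+1}$ form a biregular graph, with degree $Dt^{-l}$ on $L_l$ and degree $Dt^{-l-k}$ on $L_{l+1}$. Each such piece has weight $ND^kt^{-kq}$, and the ladder has $S_k\asymp ND^k$.

To bound a tree moment from below, we map the tree down the ladder from a well-chosen root. Deleting an edge of $T$ leaves two *sides*. The *mass* of a side is its number of edges plus the sum of its exponents.

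**Lemma 8.** If $T$ has $i$ edges and size $\sigma$, then for some root the masses of the sides away from the root sum to at most
$$\Lambda_i(\sigma)=\tfrac12\bigl(i(\sigma-1)-\lfloor i^2/2\rfloor\bigr).$$

*Proof.* Direct each edge toward a side of maximum mass, and choose a sink as the root. For edges at the root, the far side is a lighter side. Moving away from the root shrinks the far side and enlarges the near side, so the same holds for every edge.

It remains to bound the sum of the lighter masses. The cases $i=0,1$ are immediate. If $i\ge2$, choose two leaves $v,v'$. Their edges contribute at most
$$p_v+p_{v'}\le\sigma-i=\Lambda_i(\sigma)-\Lambda_{i-2}(\sigma).$$
Delete both leaves, and add $1+p_v$ and $1+p_{v'}$ to the exponents of their respective neighbors. This preserves the size and all other contributions, so induction applies. ∎

*Proof of Theorem 1(b).* Put $\kappa=k(k+1)$ and
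$$D=t^{2k},\qquad N'=D'=Dt^\kappa,\qquad N=N't^{k\kappa}.$$
Let $G$ be the disjoint union of an $(N,D)$-ladder, an $(N',D')$-ladder, one $K_{D,D}$, and $\lceil Nt^{-kq}/D\rceil$ copies of $K_{D+1}$. Since $N'D'^k=ND^k$, Lemma 6 gives
$$\hom(Q,G)\asymp\Phi\asymp ND^kt^{-kq},\qquad U_0\asymp ND^k,\qquad m\asymp t^{kq}.$$
So this is a hard family.

The difference $\Lambda_i(k)-\Lambda_{i-1}(k)=\frac12(k-1)-\lfloor i/2\rfloor$ is nonnegative for $i<k$ and nonpositive for $i\ge k$. Therefore
$$\Lambda:=\max_{i\le j}\Lambda_i(k)=kq(1-c_j).$$
We claim that $h=\ln(Nt^{-\Lambda})$ and $x=\ln D$ are feasible. This suffices, because $\exp(h+kx)\asymp\Phi m^{c_j}$. Clearly $0\le x\le h$. We must show that $M_{T,p}\ge ND^\sigma t^{-\Lambda}$ whenever $T$ has $i\le j$ edges.

Suppose first that $\sigma<k+1$, so that $i\le k$. Root $T$ by Lemma 8, and count the homomorphisms that send depth $l$ to layer $L_l$. In the first ladder, they contribute at least $ND^\sigma t^{-\beta}$, where
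$$\beta=\sum_v\operatorname{depth}(v)\bigl(\#\text{children}(v)+p_v\bigr).$$
This is the sum of the far masses, so $\beta\le\Lambda_i(\sigma)$. There are three cases.

- If $\sigma\le k$, then $\beta\le\Lambda$, as required.
- If $k<\sigma<k+1$, use the second ladder. It gains a factor $t^{\kappa(\sigma-k)}$, while $\beta\le\Lambda+i(\sigma-k)/2$.
- If $\sigma\ge k+1$, map $T$ into the first two layers of the second ladder. This contributes at least $N'(D't^{-k})^\sigma\ge ND^\sigma$, because $(\kappa-k)(k+1)=k\kappa$.

Finally, let $F$ be a connected bipartite graph with classes $F_X,F_Y$ and with $e(F)\ge v(F)$. The entropy form of Sidorenko's inequality for $F$ (compare [6]) is
$$|F_X|H(X)+|F_Y|H(Y)-e(F)I(X;Y)\le\ln\hom(F,G).\tag{8}$$
At our point, the left side is $v(F)x-(e(F)-v(F))(h-x)\le v(F)\ln D$. The copy of $K_{D,D}$ gives $\hom(F,G)\ge D^{v(F)}$. So our point satisfies (8), whether or not $F$ is a Sidorenko graph. ∎

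## IV. Counting Caterpillars Exactly

Distinct monomials in the exponents are linearly independent as functions. The caterpillar moments of spine $j$ therefore carry the same information as the numbers of $j$-step walks with each degree sequence; compare [10]. In particular, they determine the moments with *negative* exponents.

### A. From Negative Exponents to Upper Bounds

Put $\xi=(1-s/k)/(s+1)$, and define
$$g(a)=d(a)^{s/k}\mathrm e^{(1-s/k)u},\qquad \omega(a,b)=g(a)\bigl(d(a)/d(b)\bigr)^{s\xi}.$$
Then $\sum_a g(a)^k=U_0$. When $s=k$, we simply have $\omega(a,b)=g(a)=d(a)$.

Every random row satisfies
$$H(Y|X)\le\mathbb E\ln d(X),\qquad H(Y|X)\le H(Y)\le(s+1)u-s\,\mathbb E\ln d(Y).$$
Combining these with weights $1-\xi$ and $\xi$ gives
$$H(Y|X)\le\mathbb E\ln\omega(X,Y).\tag{9}$$
For a symmetric row, the right side equals $\mathbb E\ln g(X)$.

*Proof of Theorem 2(a).* Put $r=\lfloor i/2\rfloor$ and
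$$\gamma_l=\tfrac12\lambda_i\theta^{-l}\quad(0\le l\le r),\qquad w_l=2\gamma_{l-1}/\rho=k(\gamma_l-\gamma_{l-1})\quad(1\le l\le r).$$
Then $\gamma_r=1/2$ for even $i$, and $\gamma_r=\rho/2$ for odd $i$. Also $0<w_l<1$. The estimator is the following sum over walks:
$$C=\sum_{v_0,\dots,v_i}\bigl(g(v_0)g(v_i)\bigr)^{k\gamma_0}\prod_{l=1}^r\bigl(\omega(v_l,v_{l-1})\,\omega(v_{i-l},v_{i-l+1})\bigr)^{w_l-1}.$$
Up to a known factor, this is a caterpillar moment with signed exponents. It can be evaluated by $i$ passes over $R$.

We first show that $C\ge\Phi$. The exponents of $g$ and $\omega$ sum to $2k\gamma_r-2r=k-i\ge0$. Take the symmetric row attaining $\Phi$, with $h=H(X)$ and $x=H(Y|X)$, and extend it to a stationary Markov chain. By (1) and (9),
$$\ln C\ge h+ix+(k-i)\,\mathbb E\ln g(X)\ge h+kx=\ln\Phi .$$

For the upper bound, sample a walk with probability proportional to its summand in $C$. For $l\le r$, (9) and (A) give
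$$\begin{aligned}
H(X_{l-1},X_l)-(1-w_l)\,\mathbb E\ln\omega(X_l,X_{l-1})
&\le w_lH(X_{l-1},X_l)+(1-w_l)H(X_l)\\
&\le\frac{w_l}k\ln\Phi+\gamma_{l-1}H(X_{l-1})+(1-\gamma_l)H(X_l).
\end{aligned}$$
Use the mirror inequalities on the other half of the walk, and use (A) on the middle edge when $i$ is odd. As in Lemma 7, the inner entropies cancel. We obtain
$$\ln C\le(1-2\gamma_0)\ln\Phi+\gamma_0\sum_{l\in\{0,i\}}\bigl(H(X_l)+k\,\mathbb E\ln g(X_l)\bigr).$$
By (1), each bracket is at most $\ln U_0$. Since $2\gamma_0=\lambda_i$, this gives $C\le\Phi m^{\lambda_i}$. ∎

For example, when $s=k=i=4$, the estimator is the moment $\mathsf W$ with exponents $(0.72,\,-0.52,\,-0.4,\,-0.52,\,0.72)$.

### B. From Walk Counts to Lower Bounds

We need two graphs with equal caterpillar moments and very different numbers of cliques. We first match their ordinary walk counts. We then pad both graphs so that degrees reveal nothing further.

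A *template* $(n,A)$ consists of a positive rational vector and a nonnegative rational matrix with $n_aA_{ab}=n_bA_{ba}$. Write $\langle f,f'\rangle=\sum_a n_af_af'_a$. The *walk numbers* of the template are $\langle\mathbf1,A^l\mathbf1\rangle$ for $l\ge0$.

Choose $D$, and then $N$, sufficiently large and divisible. A *realization* has classes of sizes $Nn_a$, and each vertex of class $a$ has $DA_{ab}$ neighbors in class $b$.

Given integers $r\ge0$ and $t\ge2$, we use the sequence
$$\mu=t^{2k(k+1)^r},\qquad n_l=\mu^{\theta^{r-l}}\quad(0\le l\le r).\tag{10}$$
Each $n_l$ is a power of $t^{2k}$, and $n_l=n_{l+1}^\theta$.

**Lemma 9.** Let $r=\lfloor k/2\rfloor$. There are templates $(n,A)$ and $(n',A')$, with $n$ as in (10), that have the same walk numbers and satisfy the following.

1. All row sums of both matrices are less than $6$.
2. $A'$ is diagonal, with positive diagonal entries.
3. $n_aA_{ab}(A_{ab}A_{ba})^q<4^k$ for all $a,b$.
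4. The $k$th walk number exceeds $\mu^{\lambda_k}/2$.

*Proof.* Start with the tridiagonal matrix
$$A_{ll}=3n_l^{-1/k},\qquad A_{l,l+1}=1,\qquad A_{l+1,l}=n_l/n_{l+1}.$$
Its row sums are at most $5$. Its symmetric form $\tilde A_{ab}=\sqrt{n_a/n_b}\,A_{ab}$ satisfies $\tilde A_{l,l+1}=(n_ln_{l+1})^{-1/(2k)}$. So $\tilde A$ is diagonally congruent to the tridiagonal matrix with diagonal entries $3$ and off-diagonal entries $1$, and is positive definite. The quantity in item 3 is $\sqrt{n_an_b}\,\tilde A_{ab}^k\le3^k$.

Consider the class sequence $r,r-1,\dots,0,\dots,r-1,r$, with $0$ repeated when $k$ is odd. It contributes $n_0$ to the $k$th walk number for even $k$, and $3n_0^{1-1/k}$ for odd $k$. Both are at least $\mu^{\lambda_k}$.

These properties give items 1, 3, and 4 for $A$ with room to spare, so they survive small symmetric perturbations of $\tilde A$. First make every entry positive. Then perturb again so that
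$$\tilde A=O^{\mathsf T}\operatorname{diag}(\alpha)\,O,$$
where $O$ is a rational orthogonal matrix and all $\alpha_a$ are positive rationals. This is possible because every orthogonal matrix is a product of reflections, each of which can be approximated by a rational reflection.

The vector $\sqrt n$ is integral, so the resulting $A$ is rational. Moreover,
$$\langle\mathbf1,A^l\mathbf1\rangle=\sum_a n'_a\alpha_a^l,\qquad n'_a=(O\sqrt n)_a^2.$$
Discard the indices with $n'_a=0$, and put $A'=\operatorname{diag}(\alpha)$. Each $\alpha_a$ is an eigenvalue of $A$, and hence is less than $6$. ∎

Now let $(n,A)$ be any template with row sums less than $6$. Put $z=A\mathbf1$ and $y=13\cdot\mathbf1-2z>0$, and define a second template $(n,P)$ by
$$Pf=\operatorname{diag}(z)f+\frac{\langle y,f\rangle}{\langle y,\mathbf1\rangle}\,y .$$
Realize $A$ and $P$ on the same classes, obtaining graphs $\Gamma$ and $\Pi$. The *padded graph* is the union of $\Gamma$ and the graph obtained by subdividing every edge of $\Pi$ once. Since $P\mathbf1=13\cdot\mathbf1-z$, every original vertex has degree $13D$. Every new vertex has degree $2$.

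**Lemma 10.** All caterpillar moments of the padded graph are determined by $N$, $D$, and the walk numbers of $(n,A)$.

*Proof.* Let $E$ be the vertex–edge incidence matrix of $\Pi$. Fix a degree sequence for a walk. A move between two original vertices is counted by the adjacency matrix of $\Gamma$. A move through a new vertex is counted by $EE^{\mathsf T}$. The all-ones vector on the new vertices is $\frac12E^{\mathsf T}\mathbf1$. So the number of such walks is a power of $\frac12$ times $\mathbf1^{\mathsf T}w\mathbf1$, where $w$ is a word in these two matrices that depends only on the degree sequence.

On functions that are constant on classes, the first matrix acts as $DA$. The second is the degree matrix of $\Pi$ plus its adjacency matrix, so it acts as
$$f\longmapsto D\Bigl(13f+\frac{\langle y,f\rangle}{\langle y,\mathbf1\rangle}\,y\Bigr).$$
Substitute $y=(13-2A)\mathbf1$ and expand the word. The result is a fixed rational function of $N$, $D$, and the walk numbers. ∎

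*Proof of Theorem 2(b).* For $j<k$, this follows from Theorem 3(b), which is proved independently below. Let $j\ge k$.

Pad the two templates of Lemma 9, using the same $D\ge\mu^2$ and the same $N\ge13D$. Realize $A'$ by disjoint cliques $K_{D\alpha_a+1}$, with $D$ so large that every $D\alpha_a\ge k$. Add $N/(D+1)$ copies of $K_{D+1}$ to both graphs, and call the results $G$ and $G'$. By Lemma 10, they have the same caterpillar moments for all spines and all exponents.

In $G$, each piece of $\Gamma$ has weight $O(ND^k)$ by item 3. The subdivided edges form a piece of weight $O(N\mu D^{q+1})$, which is $O(ND^k)$ because $D^q\ge\mu$. Lemma 6 gives
$$\hom(Q,G)\asymp\Phi(G)\asymp ND^k,\qquad U_0(G)\asymp N\mu D^k .$$
So $m\asymp\mu$, and letting $t\to\infty$ gives a hard family. Every estimator in the theorem satisfies
$$U(G)=U(G')\ge\hom(Q,G')\gtrsim\sum_aNn'_a(D\alpha_a)^k\gtrsim ND^k\mu^{\lambda_k}.\qquad∎$$

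## V. Counting Hops

### A. From Nested Moments to Upper Bounds

To pass the caterpillar limit, we take a power after each hop. Starting from $g_0=g$, run Boyd's iteration
$$g_{r+1}(a)=\Bigl(\sum_{b:(a,b)\in R}g_r(b)^q\Bigr)^{1/(q+1)},$$
and define
$$\Psi_{2r}=\sum_ag_r(a)^k,\qquad \Psi_{2r+1}=\sum_{(a,b)\in R}g_r(a)^qg_r(b)^q .$$
The value $g_r(a)$ depends only on $\chi_{r+1}(a)$ and the degree sequence. So $\Psi_j$ is determined by the level-$j$ profile and takes $O(j)$ passes.

*Proof of Theorem 3(a).* Take the symmetric row attaining $\Phi$, with $x=H(Y|X)$. We claim that $\mathbb E\ln g_r(X)\ge x$ for all $r$. For $r=0$, this is (9). Applying (1) conditionally on $X$ gives the induction step
$$(q+1)\,\mathbb E\ln g_{r+1}(X)\ge x+q\,\mathbb E\ln g_r(Y).$$
One more use of (1) now gives $\Psi_j\ge\Phi$.

For positive functions $f$ and $f'$, sample a row with probability proportional to $f(a)^qf'(b)^q$. Then (A) and (1) give
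$$\sum_{(a,b)\in R}f(a)^qf'(b)^q\le\Phi^{1/k}\Bigl(\sum_af(a)^k\Bigr)^{q/k}\Bigl(\sum_bf'(b)^k\Bigr)^{q/k}.$$
Taking $f=f'=g_r$ gives $\Psi_{2r+1}/\Phi\le(\Psi_{2r}/\Phi)^\rho$. Taking $f=g_{r+1}$ and $f'=g_r$ makes the left side $\Psi_{2r+2}$, since $k=2q+1$. Rearranging gives $\Psi_{2r+2}/\Phi\le(\Psi_{2r}/\Phi)^\theta$. Finally, $\Psi_0/\Phi=m$. ∎

### B. From Rewiring to Lower Bounds

*Proof of Theorem 3(b).* Let $r=\lfloor j/2\rfloor$, take $\mu$ and $n_l$ from (10), and put $D=\mu^2$ and $N=2D(D+1)$. Let $b_0=0$ for even $j$ and $b_0=Dn_0^{-1/k}$ for odd $j$. Define
$$a_l=D-b_l\quad(0\le l\le r),\qquad b_{l+1}=a_ln_l/n_{l+1}\quad(0\le l<r).$$
By induction, $a_l$ and $b_l$ are integer multiples of $\mu/n_l$, and $b_l\le D/2$.

Build $G$ as follows.

1. Take layers $L_0,\dots,L_r$ with $|L_l|=Nn_l$, and put a $b_0$-regular graph on $L_0$.
2. For $l<r$, join $L_l$ to $L_{l+1}$ biregularly, with degrees $a_l$ and $b_{l+1}$.
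3. Give each vertex of $L_r$ its own $a_r$ leaves. These form $L_{r+1}$, and we set $b_{r+1}=1$.
4. Add $N/(D+1)$ disjoint copies of $K_{D+1}$.

Every vertex outside $L_{r+1}$ has degree $D$. Every piece has weight at most $ND^k$. For the piece inside $L_0$, use $n_0b_0^k\le D^k$. Between layers, use $n_l(n_l/n_{l+1})^q=1$. For the leaves, use $\mu\le D^q$. Lemma 6 gives $\hom(Q,G)\asymp\Phi\asymp ND^k$ and $m\asymp\mu$.

Obtain $G'$ by replacing all edges inside $L_0\cup L_1$.

- If $j$ is even, split $L_0$ into copies of $K_{D+1}$, and put a $b_1$-regular graph on $L_1$.
- If $j$ is odd, split a subset of $L_0$ of size $|L_0|b_0/D$ into copies of $K_{D+1}$. Join the rest of $L_0$ to $L_1$ biregularly, with degrees $D$ and $b_1$.

In both cases, each vertex keeps its number of neighbors in $L_0\cup L_1$. The new cliques cover $N\mu^{\lambda_j}$ vertices, so $\hom(Q,G')\gtrsim\Phi(G)m^{\lambda_j}$.

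It remains to compare the profiles. We claim that, for $0\le l\le r+1$, the coloring $\chi_l$ is the same in both graphs and is constant on $L_0\cup\dots\cup L_{r+1-l}$. This is clear for $l=0$. Suppose it holds for some $l\le r$. Then $\chi_l$ is constant on $L_0\cup L_1$, so rewiring changes no multiset of neighboring colors. Also, each vertex of $L_0\cup\dots\cup L_{r-l}$ has $D$ neighbors, all of the common color. This proves the claim.

Thus the level-$2r$ profiles agree. When $j$ is odd, the two graphs also have the same number of rows between each pair of layers. The coloring $\chi_{r+1}$ is constant on each layer, because in $G$ all vertices of a layer have the same number of neighbors in each layer. Hence the level-$(2r+1)$ profiles agree as well. ∎

## VI. Conclusion

For Hamiltonian self-joins, caterpillars reduce the removable overestimate by a fixed power on every graph, and we have found that power exactly. The linear program of [1] stops at or above a square root, however many trees it is given. Negative exponents lower the power to $\lambda_k\in[1/3,1/\mathrm e)$, and no use of caterpillar counts improves on this. Nested moments go further, at the best rate their radius permits.

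The examples are also obstacles for estimators designed for general databases, since self-joins are a special case. We have not determined the exponents for non-Hamiltonian patterns, nor tested the new estimators on data.

## Appendix: Chains for Every Star Exponent

We prove Theorem 1(a) for all $s\in[1,k]$ by giving chains that satisfy Lemma 7. Put $\delta=1/s-1/k$ and $\ell=k-j$. We may assume $j\le k-1$. We may also exclude even $j=k-1$, since then $c_j=c_{j-1}$. For a chain of size at most $k$, the inequality $W\ge W_j$ implies (7).

If $j=1$, use (A) alone. It has credit $1=W_1$ and size $1+s\rho\le k$. Assume from now on that $j\ge2$.

### A. Straight Chains

Mixing (A) and (C) gives a *flat step* $\frac12\to\frac12$ with credit $k/(k+1)$.

More generally, suppose that $s>1$, that $0\le\gamma'-\gamma\le1/k$, and that $\beta=\min(\gamma,1-\gamma')\ge1/(s+1)$. Let $\alpha=\max(\gamma,1-\gamma')$, and put weight $z=(\alpha-\beta)/\tau$ on (B) or (B′). The remaining weight can be divided between (A) and (C) to give the step $\gamma\to\gamma'$, provided that
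$$(1-z)\rho/2\le\beta\le1-z.$$
The first inequality follows from $2\beta+z\rho\ge\alpha+\beta\ge\rho$. The second follows from $\alpha-\beta\le1-2\beta\le\tau(1-\beta)$. Comparing the sums of the coefficients shows that the credit $w$ satisfies
$$\tfrac{k+1}kw=1+\gamma'-\gamma-\tfrac{s+1}{s-1}\,|1-\gamma-\gamma'| .$$

Take $i\ge2$ equal steps from $\gamma\ge1/(s+1)$ to $1-\gamma$, where $\Delta=1-2\gamma\in[0,i/k]$. With $\nu=\lfloor i^2/2\rfloor/i$, summing the credits gives
$$\tfrac{k+1}kW=i-\Delta F(1/s),\qquad F(y)=\nu\,\frac{1+y}{1-y}-1.\tag{11}$$
Note also that $\frac{k+1}kW_i=i-\frac ikF(1/k)$ for $i<k$.

**Lemma 11.** Let $2\le i\le k-2$ and $\gamma_i^*=\min\{\frac12,\frac{k-i}{2k}+\frac\delta\rho\}$. Every $\gamma\in[\gamma_i^*,\frac12]$ starts an $i$-step chain with credit at least $W_i$.

*Proof.* If $\gamma=1/2$, use flat steps. Their credit is $i-i/(k+1)\ge W_i$.

Otherwise $1/2>\gamma\ge1/s$, so (11) applies. Moreover, $k\Delta/i\le1-2k\delta/(i\rho)$. The function $1/F$ is convex on $(0,1)$, and its tangent at $1/k$ gives
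$$\frac{F(1/k)}{F(1/s)}\ge1-\frac{2k\delta}{\rho}\cdot\frac{\nu}{(\nu-1)k+\nu+1}.$$
Since $k\ge i+2$, $\nu\ge1$, and $3\nu\ge i+1$, we have $(\nu-1)k+\nu+1\ge i\nu$. Hence $\Delta F(1/s)\le\frac ikF(1/k)$, which says $W\ge W_i$. ∎

### B. The Four Cases

**Case 1: $\ell\ge3$.** Take $\gamma_0=\min\{\frac12,\frac\ell{2s}\}$. Since $\frac\ell{2s}=\frac\ell{2k}+\frac{\ell\delta}2$, we have $\gamma_0\ge\gamma_j^*$. Lemma 11 gives the chain, and its size is at most $j+\ell=k$.

**Case 2: $\ell\le2$ and $j\ge4$.** Here $k\ge6$.

If $s\le9/4$, use $k-3$ flat steps. The size is at most $k$, and the left side of (7) is at least $k(k-3)/(k+\frac14)$. For $k\ge7$, this is at least $k/2\ge W_j$. For $k=6$, it is $72/25>13/5\ge W_j$.

If $s>9/4$, put weight $w=\ell/(k-1)$ on (A), and divide the rest between (B) and (B′). For every $\zeta\in[0,(1-w)\tau]$, this gives a step from
$$\gamma_0=\frac\ell{2k}+\zeta\qquad\text{to}\qquad\gamma_1=\frac{\ell+2}{2k}+(1-w)\delta+\zeta .$$
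At $\zeta=0$ we have $\gamma_1\le1/2$, because
$$\tau>\frac59\ge\frac12+\frac{\ell}{2k(k-1-\ell)}.$$
At the largest $\zeta$ we have $\gamma_1=1-\ell/(2k)\ge1/2$. Choose the least $\zeta$ for which $\gamma_1\ge\gamma_{j-2}^*$. Then $\gamma_1\le1/2$, and
$$\zeta\le\delta\Bigl(\frac1\rho-1+w\Bigr)=\frac{\delta(\ell+1)}{k-1}\le\frac{\ell\delta}2 .$$
So $\gamma_0\le\ell/(2s)$. Follow this step by the $(j-2)$-step chain of Lemma 11, and then by the mirror step. The size is at most $k$, and the credit is at least $W_{j-2}+2w=W_j$.

**Case 3: $j=3$ and $k\in\{4,5\}$.** Put weight $w=\min\{1,\ell/(s\rho)\}$ on (A) and the rest on (B). This gives a step from $\gamma_0=w\rho/2$ to
$$\gamma_1=\gamma_0+1/k+(1-w)\delta\in[\rho/2,1].$$
Mixing (A) and (C) gives a step $\gamma_1\to1-\gamma_1$ with credit $1-\frac{2k}{k+1}(\gamma_1-\frac\rho2)$. Finish with the mirror of the first step. The size is at most $k$.

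If $w=1$, then $W=3-\frac2{k+1}\ge W_3$. Otherwise $w=\frac\ell{k-1}+\frac{\ell\delta}\rho\ge\frac13$ and $\gamma_1-\frac\rho2=\delta(\frac\ell2+1-w)$. Therefore
$$W-W_3=2k\delta\Bigl(\frac\ell{k-1}-\frac{\ell/2+1-w}{k+1}\Bigr)\ge0$$
for both $(k,\ell)=(4,1)$ and $(k,\ell)=(5,2)$.

**Case 4: $j=2$ and $k=4$.** Here $W_2=4/3$. If $s\le2$, two flat steps suffice. Otherwise use (11), with $\Delta=1-2/s$ for $s\le3$ and $\Delta=1/2$ for $s>3$. The size is $2+s(1-\Delta)\le4$, and (7) reduces to
$$(s-3)\Bigl(\Delta\,\frac{s+2}{s-1}-1\Bigr)\ge0 .$$
This holds in both ranges because $s\le4$. ∎
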